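# Multi-Agent Distributed Optimization at the Communication Cost of Exact Consensus ADMM and the Gradient Cost of a Centralized Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ADMM solves a local subproblem exactly at every iteration. The inexact variant of Chang, Hong and Wang takes one proximal gradient step instead, and pays for the saving with more communication rounds. We show that this price can be avoided instance by instance, up to logarithmic factors. Consider any linearly constrained composite convex problem with an $L$-smooth part. Suppose that its solution moves by at most $\chi$ times a perturbation of the constraint, and by at most $1/\mu$ times a linear perturbation of the cost. We give a method that uses $\tilde O(\chi)$ rounds and $\tilde O(\sqrt{1+L/\mu})$ gradient evaluations. It requires no strong convexity, polyhedral structure or stability of the multipliers. Conversely, we show that ADMM can be uniformly fast only on problems that are stable in this sense. As a result, suppose that exact consensus ADMM takes $T_1$ iterations, with any constant or increasing penalty, and that the inexact variant takes $T_2$, uniformly over small perturbations of the instance. Then $\tilde O(T_1)$ rounds and $\tilde O(\sqrt{T_2})$ gradient evaluations suffice together. For strongly convex problems on which exact ADMM converges linearly, a corresponding result holds without perturbing the instance.

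## I. Introduction

A group of $N$ agents, linked by a connected undirected graph, has to solve one of the problems

$$
\textsf{(P1)}\quad \min_{y\in\mathbb R^K}\ \sum_{i=1}^N\phi_i(y),
\qquad\qquad
\textsf{(P2)}\quad \min_{x_1,\dots,x_N}\ \sum_{i=1}^N\phi_i(x_i)\ \ \text{s.t.}\ \sum_{i=1}^N E_ix_i=q .
$$

Only agent $i$ knows $\phi_i=f_i(A_i\,\cdot)+g_i$. Here $f_i$ is smooth and convex, $g_i$ is convex and possibly nonsmooth, and $A_i$ may be rank deficient. The standard example is sparse regression with the data split by rows or by columns.

Chang, Hong and Wang [1] compared two ways of solving (P1). In the consensus ADMM (C-ADMM) of [2], every agent minimizes a regularized local cost exactly between communication rounds. Their inexact consensus ADMM (IC-ADMM) replaces this minimization by one proximal gradient step. In their first experiment, IC-ADMM used about one twentieth of the computing time, but 2973 rounds against 810. We ask whether this exchange is necessary. On an instance where C-ADMM happens to be fast, can one keep its round count and pay only for the gradients that a centralized method would need?

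The analogous question for worst cases is well understood. Optimal round and gradient counts can be attained together for smooth strongly convex problems [4], [5], for smooth convex problems [6], under Hessian similarity [7], and with coupled constraints [8]. Lower bounds on the rounds appear in [4], [8], [9]. For agent-specific nonsmooth terms, [10] rules out a worst-case linear rate. These results depend on a problem class, and do not detect instances on which C-ADMM beats the worst case. Running C-ADMM with an accelerated inner solver does preserve its round count $T$. The resulting bound, however, is about $T\sqrt{1+L/c}$ gradients, where $c$ is the penalty.

Instance-dependent rates are usually derived from an error bound for the Karush–Kuhn–Tucker (KKT) system [11]–[13]. Such a bound controls both the solution and the multipliers, under perturbations of both the cost and the constraint. We show that one of these four quantities, the response of the multipliers to the constraint, need not be controlled. The closest earlier results that we know use proximity theorems for special objectives: [14] for linear programs and [15] for separable convex programs. We know of no such result for general convex objectives.

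Our contributions are as follows.

- We propose a method whose round count is governed by the sensitivity of the solution to the constraint. Its gradient count is governed by the conditioning of the pooled problem (Theorem 1). It applies to both (P1) and (P2).
- We prove that the iteration counts of C-ADMM and IC-ADMM bound these two quantities (Theorem 2). For (P1), one method therefore matches the rounds of C-ADMM while using about the square root of the gradients of IC-ADMM (Corollary 1).
- For strongly convex problems, we show that any global linear rate of C-ADMM can be retained at the accelerated gradient cost (Theorem 3).

Each step of the method is a step of Rockafellar's proximal method of multipliers [17], computed by gradient sliding [18]. Refining two accuracies separately recalls double scaling for network flows [16]. That linear convergence forces an error bound is also a known principle [20]. The new ingredients are the way the steps exchange their data and an analysis through mixed differences of the optimal value.

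Section II defines stability, and Section III presents the method. Section IV compares it with ADMM. Examples are given in Section V and conclusions in Section VI.

**Notations.** Norms are Euclidean or spectral, and $\|z\|_G^2=\langle z,Gz\rangle$. For sets, $\operatorname{dist}(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$, which is $+\infty$ if either set is empty. The symbol $\tilde O$ hides the logarithmic factors displayed in Theorem 1.

## II. Problem Model and Assumptions

### A. A Common Formulation

Both problems are instances of

$$
\textsf{(P)}\qquad \min_x\ \Phi(x):=f(x)+g(x)\quad\text{s.t.}\quad Ex=b,\qquad \|E\|\le1,
$$

where $f$ collects the smooth terms and $g$ the nonsmooth ones.

For (P1), let $B$ be the edge–node incidence matrix, tensored with $I_K$. Choose weights $d_i$ no smaller than the node degrees, and put $D=\operatorname{diag}(d_i)\otimes I_K$. Stack the local copies $y_i$ into $y$, and set

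$$
x=(2D)^{1/2}y,\qquad E=B(2D)^{-1/2},\qquad b=0 .
$$

Then $\|E\|\le1$ because $B^TB\preceq2D$, and a product with $E^TE$ takes one round. The algorithms of [1] use the degrees as weights. Equal weights correspond to adding self-loops, and in that case we rescale so that $x=y$.

For (P2), $E$ is the normalized matrix $[E_1,\dots,E_N]$. A product with $E$ is then a network-wide sum. It takes one round with a coordinator, and otherwise a number of rounds proportional to the diameter.

Below, a *round* means a product with $E^TE$. In a *gradient evaluation*, every agent evaluates the gradient of its smooth term once.

**Assumption 1.** The function $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, closed and convex. There is a pair $(x^\star,\nu^\star)$ with $Ex^\star=b$ and $0\in\partial\Phi(x^\star)+E^T\nu^\star$.

Let $X^\star$ be the solution set. We fix an initial point $x^0$ and bounds $R\ge\operatorname{dist}(x^0,X^\star)$ and $S\ge\|\nu^\star\|$.

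### B. Stability

Consider the perturbed problem

$$
\textsf P(r,u):\qquad \min_x\ \Phi(x)-\langle u,x\rangle\quad\text{s.t.}\quad Ex=b+r .
$$

Denote its solution set by $X(r,u)$ and its optimal value by $v(r,u)$. We call $u$ the *tilt*, and say that $r$ is *feasible* if $b+r\in E\operatorname{dom}\Phi$. In (P1), $r$ translates the arguments of the local costs and $u$ adds linear terms to them.

**Definition 1.** Let $\chi\ge1$, $\mu>0$ and $\varepsilon\ge0$, and put

$$
\mathcal N=\bigl\{(r,u):\ r\text{ feasible},\ \ \|r\|\le R/\chi,\ \ \|u\|\le\max\{\mu R,\,2S/\chi\}\bigr\}.
$$

Problem (P) is *$(\chi,\mu,\varepsilon)$-stable* if, for all $(r,u)\in\mathcal N$,

$$
\operatorname{dist}\bigl(X(r,u),X(0,u)\bigr)\le\chi\|r\|+\varepsilon, \tag{S1}
$$

$$
\operatorname{dist}\bigl(X(0,u),X^\star\bigr)\le\|u\|/\mu+\varepsilon. \tag{S2}
$$

Stability is preserved when $\chi$ is increased or $\mu$ is decreased. Only the closest pair of solutions matters, and neither condition mentions multipliers. The tolerance $\varepsilon$ lets the constants depend on the target accuracy, so sublinear regimes are included.

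Condition (S2) concerns only the pooled problem. For (P1) with equal weights, it holds with $\varepsilon=0$ when $F=\frac1N\sum_i\phi_i$ is $\mu$-strongly convex. It also holds when $F$ has a compact set of minimizers $Y^\star$ and $F(y)-\min F\ge\mu\operatorname{dist}(y,Y^\star)^2$. Thus $L/\mu$ is a centralized condition number, with $L$ the largest local smoothness constant.

## III. A Two-Scale Method of Multipliers

### A. Proposed Algorithm

Given $(\bar x,\bar\nu,\bar r,\bar u)$ and $\alpha,\beta>0$, a proximal multiplier step for $\textsf P(\bar r,\bar u)$ minimizes

$$
\psi(x)=\Phi(x)-\langle\bar u,x\rangle+\langle\bar\nu,Ex\rangle+\frac1{2\alpha}\|Ex-b-\bar r\|^2+\frac\beta2\|x-\bar x\|^2. \tag{1}
$$

The next lemma, a composite variant of [18], [19], separates the two costs of this step. Its proof is in Appendix B.

**Lemma 1.** *Let $\psi=h_1+h_2+g+\frac\beta2\|\cdot-\bar x\|^2$, where $h_i$ is convex with an $L_i$-Lipschitz gradient, and let $\hat x=\arg\min\psi$. For $\zeta\in(0,1)$, put $\kappa_i=2+L_i/\beta$ and $\Lambda_0=\log(\kappa_1\kappa_2/\zeta)$. One can compute $x^+$ and $e\in\partial\psi(x^+)$ with*

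$$
\|e\|\le\zeta\beta\|\bar x-\hat x\|
$$

*using $O(\sqrt{\kappa_i}\,\Lambda_0^2)$ evaluations of $\nabla h_i$ and $O((\sqrt{\kappa_1}+\sqrt{\kappa_2})\Lambda_0^2)$ proximal steps on $g$. All iteration counts are fixed in advance.*

Minimizing (1) therefore takes about $(\alpha\beta)^{-1/2}$ rounds and $(L/\beta)^{1/2}$ gradients. We can afford steps with $\alpha\beta\approx\chi^{-2}$ and $\beta\gtrsim\mu$. Since stability gives no preferred ratio $\beta/\alpha$, we use a range of ratios.

For $0<\varepsilon\le R/2$, define the scales

$$
\rho_j=2^{-j}\frac{R}{2\chi},\qquad \tau_m=2^{-m}\frac{\mu R}{2}.
$$

Let $\ell=\lfloor\log_2(R/2\varepsilon)\rfloor$, and let $s\ge0$ be the least integer with $2^s\mu R\ge S/\chi$. Set

$$
n=\ell+s+1,\qquad \eta=\frac1{2n},\qquad \lambda=\frac{27\chi}{\eta^2}.
$$

Step $(j,m)$ produces a point with constraint residual at most $\rho_j$ and optimality residual at most $\tau_m$. It takes its primal point and tilt from step $(j-1,m)$. It takes its multiplier and right-hand side from step $(j,m-1)$. Earlier residuals are thus adopted as problem data, which is what allows (S1) to be applied.

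> **Algorithm 1: Two-scale method of multipliers**
>
> 1. Set $r_j=0$ and $\nu_j=0$ for $j=0,\dots,\ell$.
> 2. **For** $m=-s,\dots,\ell$, do Steps 3 and 4.
> 3. Set $u=0$. If $m\le0$, set $x=x^0$; otherwise keep the current $x$.
> 4. **For** $j=\max\{m,0\},\dots,\ell$:
>    - Set $\alpha=\rho_j/(\lambda\tau_m)$ and $\beta=\tau_m/(\lambda\rho_j)$.
>    - Apply Lemma 1 to (1) with $(\bar x,\bar\nu,\bar r,\bar u)=(x,\nu_j,r_j,u)$ and $\zeta=1/(2\lambda)$, obtaining $x^+$ and $e$.
>    - With $r^+=Ex^+-b$, update simultaneously
>    $$\nu_j\leftarrow\nu_j+\frac{r^+-r_j}{\alpha},\qquad r_j\leftarrow r^+,\qquad u\leftarrow u-\beta(x^+-x)+e,\qquad x\leftarrow x^+ .$$
> 5. **Return** $x$.

### B. Complexity

**Theorem 1.** *Let Assumption 1 hold, and let (P) be $(\chi,\mu,\varepsilon)$-stable with $0<\varepsilon\le R/2$. Put $\Lambda=\log(\chi n(2+L/\mu))$, and note that*

$$
n=O\Bigl(\log\frac R\varepsilon+\log\Bigl(2+\frac{S}{\chi\mu R}\Bigr)\Bigr).
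$$

*Algorithm 1 returns a point with $\operatorname{dist}(x,X^\star)\le6\varepsilon$. It uses*

$$
O\bigl(\chi\,n^4\Lambda^2\bigr)\ \text{rounds}\qquad\text{and}\qquad O\bigl(\sqrt{1+L/\mu}\;n^3\Lambda^2\bigr)\ \text{gradient evaluations}.
$$

*The number of proximal steps on $g$ is at most of the order of the sum of these bounds.*

Appendix A contains the proof.

**Remark 1.** The method is decentralized. Agent $i$ stores its blocks of $x$, $u$, $E^Tr_j$ and $E^T\nu_j$, which is $O(\ell)$ vectors. These suffice to evaluate the gradient of the quadratic penalty in (1). No norm is computed during the run. The inputs are bounds on $\chi,\mu,L,R,S$, and there is no penalty to tune.

## IV. Comparison with Consensus ADMM

### A. Review of C-ADMM and IC-ADMM

Put $Q=I-E^TE\succeq0$. Applied to $\textsf P(r,u)$ with penalties $c_k>0$, C-ADMM is

$$
\begin{aligned}
0&\in\partial\Phi(x^k)-u+E^T\nu^k+c_kQ(x^k-x^{k-1}),\\
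\nu^k&=\nu^{k-1}+c_k(Ex^k-b-r).
\end{aligned}\tag{2}
$$

Eliminating $\nu^k$ shows that $x^k$ is an exact proximal step on $\Phi$. For (P1) with degree weights and a constant penalty, (2) is Algorithm 1 of [1], whose variable $p^{(k+1)}$ equals $B^T\nu^k$.

IC-ADMM has a constant penalty $c$ and the same multiplier update, but its first line is

$$
0\in\nabla f(x^{k-1})+\partial g(x^k)-u+E^T\nu^k+G(x^k-x^{k-1}),\qquad G=\beta_0I+cQ. \tag{3}
$$

We assume $\beta_0\ge L>0$. This is Algorithm 2 of [1] with $\beta_i=2d_i\beta_0$.

For either method, let $x^T(r,u)$ be the $T$th iterate on $\textsf P(r,u)$. The initial pair and the parameters are arbitrary, but do not depend on $(r,u)$.

### B. Fast Convergence Forces Stability

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For C-ADMM, let $V=\prod_{k<T}\max\{1,c_k/c_{k+1}\}$. Then*

$$
\|x^T(r,u)-x^T(0,u)\|\le2VT\|r\| .
$$

*In particular, $V=1$ for every constant or nondecreasing sequence of penalties.*

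*(b) For IC-ADMM,*

$$
\|x^T(0,u)-x^T(0,0)\|\le2T\|u\|/L .
$$

**Proof.** (a) Take two runs of (2) from the same initial pair, and let $\Delta$ denote their difference. For later use, let their data differ by $r$ in the constraint and by $u$ in the tilt. Define

$$
a_k=\bigl\|(Q^{1/2}\Delta x^k,\ \Delta\nu^k/c_k)\bigr\|,\qquad a'_{k-1}=\bigl\|(Q^{1/2}\Delta x^{k-1},\ \Delta\nu^{k-1}/c_k)\bigr\| .
$$

We have $E\Delta x^k=r+(\Delta\nu^k-\Delta\nu^{k-1})/c_k$. Monotonicity of $\partial\Phi$ and the identity $\|z\|^2=\|Q^{1/2}z\|^2+\|Ez\|^2$ then give

$$
a_k^2\le a_ka'_{k-1}+a_k\|r\|+\frac{\|u\|\,\|\Delta x^k\|}{c_k},\qquad \|\Delta x^k\|\le a_k+a'_{k-1}+\|r\|. \tag{4}
$$

When the tilts agree, $a_k\le a'_{k-1}+\|r\|$. Also $a'_k\le\max\{1,c_k/c_{k+1}\}a_k$. Hence $a'_{T-1}\le V(T-1)\|r\|$ and $a_T\le VT\|r\|$. The second inequality in (4) proves (a).

(b) Now put $a_k^2=\|\Delta x^k\|_G^2+\|\Delta\nu^k\|^2/c$. Cocoercivity of $\nabla f$ gives

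$$
\langle\Delta x^k,\Delta\nabla f(x^{k-1})\rangle\ge-\tfrac L4\|\Delta x^k-\Delta x^{k-1}\|^2 .
$$

Combining this with monotonicity of $\partial g$ and $G\succeq LI$ yields

$$
a_k^2-a_{k-1}^2\le2\langle u,\Delta x^k\rangle\le2a_k\|u\|/\sqrt L .
$$

So $a_k\le a_{k-1}+2\|u\|/\sqrt L$, and $\|\Delta x^T\|\le a_T/\sqrt L\le2T\|u\|/L$. ∎

The bound in (a) does not depend on the size of the penalty. This lets us compete with the best penalty without knowing it.

**Corollary 1.** *Let Assumption 1 hold and let $0<\varepsilon\le R/2$. Suppose that $T_1,T_2\ge1$ have the following two properties for all feasible $r$ and all $u$ with*

$$
\|r\|\le\frac R{2T_1},\qquad \|u\|\le\max\Bigl\{\frac{LR}{2T_2},\frac S{T_1}\Bigr\}.
$$

- *C-ADMM, with some fixed nondecreasing sequence of penalties, has $\operatorname{dist}(x^{T_1}(r,u),X(r,u))\le\varepsilon/2$.*
- *IC-ADMM, with some fixed parameters, has $\operatorname{dist}(x^{T_2}(0,u),X(0,u))\le\varepsilon/2$.*

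*Then Algorithm 1, with $\chi=2T_1$ and $\mu=L/(2T_2)$, reaches distance $6\varepsilon$ from $X^\star$ in*

$$
\tilde O(T_1)\ \text{rounds},\qquad \tilde O(\sqrt{T_2})\ \text{gradient evaluations},\qquad \tilde O(T_1+\sqrt{T_2})\ \text{proximal steps}.
$$

**Proof.** By Theorem 2 and the triangle inequality, (P) is $(2T_1,L/(2T_2),\varepsilon)$-stable. Apply Theorem 1. ∎

The corollary allows rank-deficient data, agent-specific nonsmooth terms, nonunique solutions and multipliers, and sublinear convergence of ADMM. It does require the iteration counts to hold over a neighborhood of the instance, whose radii shrink as $T_1$ and $T_2$ grow. The linear rates proved in [1], [3] are uniform in this sense, since translations and tilts do not change their constants.

### C. Linear Rates on a Single Instance

Under strong convexity, the neighborhood can be replaced by the usual notion of a global linear rate. Let $M^\star$ be the set of optimal multipliers, and put

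$$
\delta_c(x,\nu)^2=\|x-x^\star\|^2+\operatorname{dist}(\nu,M^\star)^2/c^2 .
$$

**Theorem 3.** *Let Assumption 1 hold, and let $\Phi$ be $\mu$-strongly convex. Suppose that, on (P) itself, $T$ iterations of C-ADMM with a constant penalty $c$ halve $\delta_c$ from every initial pair. Put $\Lambda_1=\log(T(2+L/\mu))$. There is a method, using $c$, $T$, $\mu$ and $L$, that finds $x$ with $\|x-x^\star\|\le2^{-k}\delta_c(x^0,\nu^0)$ in*

$$
O(kT\Lambda_1^2)\ \text{rounds}\qquad\text{and}\qquad O\bigl(k\sqrt{1+L/\mu}\,\Lambda_1^2\bigr)\ \text{gradient evaluations}.
$$

The method and the proof are given in Appendix C.

## V. Examples

Consider (P1) with equal weights. Let $\gamma$ be the smallest positive eigenvalue of $E^TE$.

**Proposition 1.** *Suppose that every $f_i(A_i\,\cdot)$ is $\mu$-strongly convex, and put $\kappa=L/\mu$. Then (S2) holds, and (S1) holds for all feasible $r$ and all $u$ with the following constants.*

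*(a) If $g$ is finite and $C$-Lipschitz and $\varepsilon>0$, one may take $\chi=\bigl(\sqrt\kappa+C/(\mu\varepsilon)\bigr)/\sqrt\gamma$.*

*(b) If each $g_i$ is a sum of closed convex functions of single coordinates, one may take $\chi=(1+\sqrt N)\sqrt{\kappa/\gamma}$, for every $\varepsilon\ge0$.*

See Appendix D for the proof.

With $C=0$, part (a) gives $\tilde O(\sqrt{\kappa/\gamma})$ rounds and $\tilde O(\sqrt\kappa)$ gradients. These match the black-box lower bounds of [4], [9], [21], so neither exponent in Theorem 1 can be lowered in those models. Part (b) covers agent-specific weighted $\ell_1$ penalties and boxes. The dependence on $1/\varepsilon$ is then polylogarithmic, with no factor of the dimension $K$.

Algorithm 1 can also use far fewer rounds than C-ADMM with any constant penalty. Take two agents joined by an edge, with $g=0$ and quadratic costs that share the Hessian $\operatorname{diag}(1,\kappa)$. Then $X(r,u)-X(0,u)=\{E^Tr\}$, so $\chi=1$ and the number of rounds is polylogarithmic. In (2), the consensus error in the first coordinate contracts by the factor $c/(c+1)$. The multiplier error in the second coordinate contracts by $\kappa/(\kappa+c)$. One of these factors is at least $1-\kappa^{-1/2}$, so halving the error takes $\Omega(\sqrt\kappa)$ iterations for every $c$.

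## VI. Conclusions

Two stability constants of a convex problem bound its two distributed costs separately. Sensitivity to the constraint bounds the rounds, and sensitivity to the cost bounds the gradients. The iteration counts of C-ADMM and IC-ADMM control these constants. Hence the trade-off observed in [1] for (P1) is not inherent, up to logarithmic factors and under the hypotheses of Corollary 1 or Theorem 3.

The results have three limits. The constants and logarithmic factors are large, and we report no experiments or practical speedup. The instance-wise comparison is with ADMM, and does not extend to every algorithm that uses exact local solves. Finally, Theorem 1 covers (P2), but we have not compared it with the exact dual consensus ADMM of [1], whose local steps also invert the matrices $E_i$.

## Appendix A: Proof of Theorem 1

Call $(x,\nu,r,u)$ *certified* if $r=Ex-b$ and $u\in\partial\Phi(x)+E^T\nu$. Then $x\in X(r,u)$, and for all $r',u'$,

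$$
v(r',u)\ge v(r,u)-\langle\nu,r'-r\rangle,\qquad v(r,u')\le v(r,u)-\langle x,u'-u\rangle. \tag{A.1}
$$

The first inequality is the subgradient inequality. The second uses $x$ as a feasible point. The function $v$ is convex in $r$ and concave in $u$.

For every $x^\star\in X^\star$, the tuple $(x^\star,\nu^\star,0,0)$ is certified. So is the tuple $(x,\nu_j,r_j,u)$ after each update of Algorithm 1, because $e\in\partial\psi(x^+)$.

**Lemma 2.** *If $(r,u),(r,u')\in\mathcal N$, then*

$$
|v(r,u)-v(0,u)-v(r,u')+v(0,u')|\le(\chi\|r\|+\varepsilon)\|u-u'\| .
$$

**Proof.** Let $u_t=u+t(u'-u)$, $p(t)=v(r,u_t)$ and $p_0(t)=v(0,u_t)$ for $t\in[0,1]$. By (S1), all these infima are attained. Every $x\in X(r,u_t)$ gives a supergradient $-\langle x,u'-u\rangle$ of the concave function $p$ at $t$, and likewise for $p_0$.

Both functions have supergradients at the endpoints, so they are Lipschitz. At almost every $t$ both are differentiable, and there

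$$
p'(t)-p_0'(t)=-\langle x-x_0,u'-u\rangle
$$

for *all* $x\in X(r,u_t)$ and $x_0\in X(0,u_t)$. Apply (S1) and integrate. ∎

Subtracting two instances of the lemma gives, for perturbations in $\mathcal N$,

$$
|v(r,u)-v(r',u)-v(r,u')+v(r',u')|\le(\chi\|r\|+\chi\|r'\|+2\varepsilon)\|u-u'\|. \tag{A.2}
$$

The left side treats $r$ and $u$ symmetrically. This is how the primal hypothesis (S1) also controls the response of the multipliers to the tilt.

**Lemma 3.** *If $(x,\nu,r,u)$ is certified, $\|r\|\le R/\chi$ and $\|u\|<\mu R$, then*

$$
\operatorname{dist}(x,X^\star)\le\chi\|r\|+\|u\|/\mu+2\varepsilon .
$$

**Proof.** Suppose $x\notin X^\star$. Let $x_p$ be its projection onto $X^\star$, and let $w=(x-x_p)/\|x-x_p\|$. For small $t>0$, put $u'=u+tw$ and take any $x'\in X(0,u')$. By (A.1) and Lemma 2,

$$
\begin{aligned}
t\langle w,x\rangle&\le v(r,u)-v(r,u')\\
&\le v(0,u)-v(0,u')+t(\chi\|r\|+\varepsilon)\\
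&\le t\langle w,x'\rangle+t(\chi\|r\|+\varepsilon).
\end{aligned}
$$

Since $\langle w,z-x_p\rangle\le0$ for $z\in X^\star$, we have $\langle w,x'-x_p\rangle\le\operatorname{dist}(x',X^\star)$. Take the infimum over $x'$, use (S2), and let $t\to0$. ∎

**Lemma 4.** *Consider step $(j,m)$, and write $\rho=\rho_j$ and $\tau=\tau_m$. Suppose that there are certified points $(x_1,\nu_1,r_1,u_1)$ and $(x_2,\nu_2,r_2,u_2)$ with*

$$
\|r_1\|\le2\rho,\quad\|u_1\|\le\tau,\qquad\|r_2\|\le\rho,\quad\|u_2\|\le2\tau,
$$

*and that the inputs of the step satisfy*

$$
\bar u=u_1,\qquad\bar r=r_2,\qquad\|\bar x-x_1\|\le5\chi\rho,\qquad\|\bar\nu-\nu_2\|\le2\chi\tau .
$$

*Then the step changes $r_j$ by at most $2\eta\rho$ and $u$ by at most $2\eta\tau$.*

Here the subscripts 1 and 2 label the two certified points, and do not refer to the stored variables.

**Proof.** Let $\hat x$ be the exact minimizer of (1), and put

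$$
\hat r=E\hat x-b,\qquad\hat\nu=\bar\nu+\Delta r/\alpha,\qquad\hat u=\bar u+\Delta u,
$$

where $\Delta r=\hat r-\bar r$ and $\Delta u=-\beta(\hat x-\bar x)$. The tuple $(\hat x,\hat\nu,\hat r,\hat u)$ is certified. Define

$$
\sigma^2=\|\Delta r\|^2/\rho^2+\|\Delta u\|^2/\tau^2 .
$$

We first show that $\sigma\le\eta$. Assume $\sigma>0$, and set

$$
t=\min\{1,1/\sigma\},\qquad r_t=r_2+t\Delta r,\qquad u_t=u_1+t\Delta u .
$$

Then $t\|\Delta r\|\le\rho$ and $t\|\Delta u\|\le\tau$. Moreover, $r_t$ is feasible, $\|r_t\|\le2\rho$ and $\|u_t\|\le2\tau$. The parameter choices give

$$
2\rho\le R/\chi,\qquad2\tau\le\max\{\mu R,2S/\chi\},\qquad\varepsilon\le\chi\rho .
$$

So (A.2) applies to all pairs formed from $r_1,r_2,r_t$ and $u_1,u_2,u_t$.

Convexity in $r$, concavity in $u$, and (A.1) at the exact minimizer give

$$
\begin{aligned}
v(r_t,u_1)&\le(1-t)v(r_2,u_1)+t\bigl[v(\hat r,\hat u)+\langle\hat x,\Delta u\rangle\bigr],\\
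v(r_2,u_t)&\ge(1-t)v(r_2,u_1)+t\bigl[v(\hat r,\hat u)+\langle\hat\nu,\Delta r\rangle\bigr].
\end{aligned}
$$

Therefore

$$
v(r_t,u_1)-v(r_2,u_t)\le t\langle\hat x,\Delta u\rangle-t\langle\hat\nu,\Delta r\rangle. \tag{A.3}
$$

For a lower bound, use (A.2) and then (A.1) at the two given points:

$$
\begin{aligned}
v(r_t,u_1)-v(r_2,u_1)&\ge v(r_t,u_2)-v(r_2,u_2)-15\chi\rho\tau\ \ge-t\langle\nu_2,\Delta r\rangle-15\chi\rho\tau,\\
v(r_2,u_1)-v(r_2,u_t)&\ge v(r_1,u_1)-v(r_1,u_t)-5\chi\rho\tau\ \ge t\langle x_1,\Delta u\rangle-5\chi\rho\tau .
\end{aligned}
$$

Adding these inequalities and comparing with (A.3) yields

$$
t\bigl[\langle\hat\nu-\nu_2,\Delta r\rangle-\langle\hat x-x_1,\Delta u\rangle\bigr]\le20\chi\rho\tau .
$$

Replacing $\nu_2$ by $\bar\nu$ and $x_1$ by $\bar x$ adds at most $7\chi\rho\tau$ to the right side. The bracket then equals

$$
\|\Delta r\|^2/\alpha+\|\Delta u\|^2/\beta=\lambda\rho\tau\sigma^2 .
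$$

Thus $\min\{\sigma^2,\sigma\}=t\sigma^2\le27\chi/\lambda=\eta^2$, and so $\sigma\le\eta$.

It remains to account for the inexact solve. By Lemma 1, $\|e\|\le\|\Delta u\|/(2\lambda)\le\eta\tau/(2\lambda)$. Strong convexity of $\psi$ gives

$$
\|x^+-\hat x\|\le\|e\|/\beta\le\eta\rho/2 .
$$

The computed residual therefore differs from $\hat r$ by at most $\eta\rho/2$. The computed tilt differs from $\hat u$ by at most $2\|e\|\le\eta\tau$. ∎

**Proof of Theorem 1.** We show by induction over the steps that Lemma 4 applies to each of them. Each $r_j$ starts at zero and is updated at most $n$ times. For each $m$, the tilt starts at zero and is updated at most $n$ times. Since $2\eta n=1$, the lemma then shows that the output of step $(j,m)$ satisfies

$$
\|r_j\|\le\rho_j,\qquad\|u\|\le\tau_m. \tag{A.4}
$$

*Choice of the second certified point.* If $m>-s$, take the output of step $(j,m-1)$. It satisfies the required bounds by (A.4). If $m=-s$, take $(x^\star,\nu^\star,0,0)$. In that case $\bar r=0$, $\bar\nu=0$ and $\|\nu^\star\|\le S\le2\chi\tau_{-s}$.

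*Choice of the first certified point.* If $j>\max\{m,0\}$, take the output of step $(j-1,m)$. Otherwise $\bar u=0$, and we take $(x^\star,\nu^\star,0,0)$ with $x^\star$ nearest to $\bar x$. There are two cases.

- If $m\le0$, then $j=0$ and $\|\bar x-x^\star\|\le R=2\chi\rho_0$.
- If $m\ge1$, then $j=m$ and $\bar x$ is the output of step $(\ell,m-1)$. By Lemma 3, (A.4) and $\tau_m=\mu\chi\rho_m$,
$$
\|\bar x-x^\star\|\le\chi\rho_\ell+\tau_{m-1}/\mu+2\varepsilon\le5\chi\rho_m .
$$

This completes the induction. The last step is $(\ell,\ell)$, and $\chi\rho_\ell<2\varepsilon$. Lemma 3 gives

$$
\operatorname{dist}(x,X^\star)\le2\chi\rho_\ell+2\varepsilon\le6\varepsilon .
$$

There are at most $n^2$ steps. In each of them $j\ge m$, so

$$
(\alpha\beta)^{-1/2}=\lambda=108\chi n^2,\qquad\beta=2^{j-m}\frac{\mu\chi}\lambda\ge\frac\mu{108n^2}.
$$

Apply Lemma 1 with $L_1=L$ and $L_2=1/\alpha$. Each step takes $O(\chi n^2\Lambda^2)$ rounds and $O(n\sqrt{1+L/\mu}\,\Lambda^2)$ gradients. Summing over the steps proves the theorem. ∎

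## Appendix B: Proof of Lemma 1

We first recall one step of Nesterov's method [21]. Let $F=h+w$, where $h$ is $\sigma$-strongly convex with an $M$-Lipschitz gradient and $w$ is closed and convex. Let $\hat x=\arg\min F$ and $\theta=\sqrt{\sigma/M}$. From a state $(x,z)$, set $y=(x+\theta z)/(1+\theta)$ and

$$
\mathcal M(p)=h(y)+\langle\nabla h(y),p-y\rangle+\tfrac M2\|p-y\|^2+w(p)\ \ge F(p).
$$

The next state is $x'=\arg\min\mathcal M$ and $z'=x+(x'-x)/\theta$. With $\mathcal E=F(x)-F(\hat x)+\frac\sigma2\|z-\hat x\|^2$, we have

$$
\mathcal M(x')-F(\hat x)+\tfrac\sigma2\|z'-\hat x\|^2\le(1-\theta)\mathcal E. \tag{B.1}
$$

To verify (B.1), take $p=(1-\theta)x+\theta\hat x$ in

$$
\mathcal M(x')+\tfrac M2\|p-x'\|^2\le\mathcal M(p)\le F(p)+\tfrac{M-\sigma}2\|p-y\|^2 .
$$

Then use $p-x'=\theta(\hat x-z')$ and $p-y=\theta\bigl(\hat x-\frac{\theta x+z}{1+\theta}\bigr)$, together with strong convexity of $F$ and convexity of the squared norm.

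Suppose that $x'$ is replaced by a point whose $\mathcal M$-value is within $\delta$ of the minimum. This point lies within $\sqrt{2\delta/M}$ of $x'$, so $z'$ moves by at most $\sqrt{2\delta/\sigma}$. By (B.1) and Minkowski's inequality, the new potential satisfies

$$
\sqrt{\mathcal E'}\le\sqrt{(1-\theta)\mathcal E}+\sqrt{2\delta}.
$$

Hence $\delta\le\theta^2\mathcal E/32$ implies $\sqrt{\mathcal E'}\le(1-\theta/4)\sqrt{\mathcal E}$.

By symmetry, assume $L_1\le L_2$. Apply this scheme to $F=\psi$ with

$$
h=h_1+\tfrac\beta2\|\cdot-\bar x\|^2,\qquad w=h_2+g,\qquad\sigma=\beta,\qquad M=L_1+2\beta .
$$

Minimize each $\mathcal M$ by the exact version of the same scheme, started at $(x,x)$, with $g$ as the nonsmooth part. The smooth part of $\mathcal M$ has condition number at most $1+L_2/M$. Moreover,

$$
\mathcal M(x)-\min\mathcal M\le F(x)-F(\hat x)+\tfrac\sigma2\|x-z\|^2\le3\mathcal E .
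$$

So $O(\sqrt{1+L_2/M}\,\log\kappa_1)$ inner steps reach $\delta\le\theta^2\mathcal E/32$. This number does not depend on $\mathcal E$.

Let $\bar L=L_1+L_2+\beta$. Initialize $x=z$ by one ordinary proximal gradient step on $\psi$ from $\bar x$, with step size $1/\bar L$. Then $\mathcal E\le\bar L\|\bar x-\hat x\|^2$. Finish with one more such step. Its optimality condition supplies $x^+$ and $e\in\partial\psi(x^+)$ with $\|e\|^2\le2\bar L\,\mathcal E$, where $\mathcal E$ is the final potential.

Thus $O(\sqrt{\kappa_1}\Lambda_0)$ outer steps suffice. The count of inner steps follows from $\kappa_1(1+L_2/M)\le2\kappa_2$. ∎

## Appendix C: Proof of Theorem 3

*An error bound.* Let $(x,\nu,r,u)$ be certified, and put $p=\|r\|+\|u\|/c$. The pair $(x,\nu)$ is a fixed point of (2) on $\textsf P(r,u)$. Compare this constant run with the run on (P) from the same pair.

In (4) we now have $a'_{k-1}=a_{k-1}$. If $a_k\ge\max\{a_{k-1},\|u\|/c\}$, then (4) gives $a_k\le a_{k-1}+2p$. Otherwise that bound is immediate. Hence $a_T\le2Tp$ and $\|\Delta x^T\|\le4Tp$.

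After $T$ iterations, the two runs are therefore within $5Tp$ of each other in the norm that defines $\delta_c$. The halving hypothesis gives $\delta_c(x,\nu)\le\frac12\delta_c(x,\nu)+5Tp$, that is,

$$
\delta_c(x,\nu)\le10T(\|r\|+\|u\|/c).
$$

*Raising the penalty.* Put $c'=\max\{c,\mu T\}$ and $p'=\|r\|+\|u\|/c'$. We claim that

$$
\delta_{c'}(x,\nu)\le11Tp'. \tag{C.1}
$$

Only the case $c'=\mu T>c$ needs proof. The preceding bound gives $\operatorname{dist}(\nu,M^\star)\le10Tc'p'$. With $\nu^\star$ the nearest multiplier, strong convexity gives

$$
\mu\|x-x^\star\|^2\le\langle u,x-x^\star\rangle-\langle\nu-\nu^\star,r\rangle .
$$

Therefore $\|x-x^\star\|^2\le Tp'\|x-x^\star\|+10T^2p'^2$, so $\|x-x^\star\|\le4Tp'$. This proves (C.1).

*The method.* Let $\lambda=64T$, $\alpha=1/(c'\lambda)$ and $\beta=c'/\lambda$. Repeatedly apply Lemma 1 to (1) with $\bar r=0$, $\bar u=0$ and $\zeta=1/(8\lambda)$. After each application, set $\nu^+=\bar\nu+(Ex^+-b)/\alpha$.

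Write $\bar\delta=\delta_{c'}(\bar x,\bar\nu)$. The exact step $(\hat x,\hat\nu)$ is certified, with residuals $\alpha(\hat\nu-\bar\nu)$ and $-\beta(\hat x-\bar x)$. Monotonicity against the nearest KKT pair gives

$$
\|\hat x-\bar x\|^2+\|\hat\nu-\bar\nu\|^2/c'^2\le\bar\delta^2 .
$$

Hence $p'\le\sqrt2\,\bar\delta/\lambda$ at the exact step, and (C.1) yields $\delta_{c'}(\hat x,\hat\nu)\le\bar\delta/4$. The inexact solve adds at most $(1+\lambda)\zeta\bar\delta\le\bar\delta/4$.

Each step thus halves $\delta_{c'}$, which is initially at most $\delta_c$. Since $(\alpha\beta)^{-1/2}=64T$ and $\beta\ge\mu/64$, Lemma 1 gives the stated costs. ∎

## Appendix D: Proof of Proposition 1

Strong convexity gives (S2) and the existence of unique solutions $x\in X(r,u)$ and $x'\in X(0,u)$. Write

$$
\Delta=x-x'=h+\mathbf 1\otimes y,\qquad h\perp\ker E,
$$

so that $\|h\|\le\|r\|/\sqrt\gamma$. Put $\xi=\nabla f(x)-\nabla f(x')$ and $J=\langle\xi,\Delta\rangle$. Then

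$$
\mu\|\Delta\|^2\le J,\qquad\|\xi\|^2\le LJ .
$$

(a) There are subgradients $\omega\in\partial g(x)$ and $\omega'\in\partial g(x')$ with $\xi+\omega-\omega'\perp\ker E$. By monotonicity,

$$
J\le\langle\xi+\omega-\omega',h\rangle\le\sqrt{LJ}\,\|h\|+2C\|h\| .
$$

Hence $J\le L\|h\|^2+4C\|h\|$, and

$$
\|\Delta\|\le\sqrt\kappa\|h\|+2\sqrt{C\|h\|/\mu}\le\Bigl(\sqrt\kappa+\frac C{\mu\varepsilon}\Bigr)\|h\|+\varepsilon .
$$

(b) Clip each coordinate $y_l$ to the interval $[-\max_i|h_{il}|,\ \max_i|h_{il}|]$, and call the result $\tilde y$. Put $w=\mathbf 1\otimes(y-\tilde y)$. Every entry of $w$ lies between zero and the corresponding entry of $\Delta$. Separability and convexity then give, for $t\in[0,1]$,

$$
g(x-tw)+g(x'+tw)\le g(x)+g(x').
$$

Both moved points satisfy their respective linear constraints, and their tilt terms cancel. Optimality therefore forces

$$
f(x-tw)+f(x'+tw)\ge f(x)+f(x').
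$$

Letting $t\to0$ gives $\langle\xi,w\rangle\le0$. Finally, $\|\Delta-w\|=\|h+\mathbf 1\otimes\tilde y\|\le(1+\sqrt N)\|h\|$. So

$$
J\le\langle\xi,\Delta-w\rangle\le\sqrt{LJ}\,(1+\sqrt N)\|h\|,
$$

and $\|\Delta\|\le(1+\sqrt N)\sqrt\kappa\,\|h\|$. ∎
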